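# Neural Network Approximations of Nonlinear PDEs at Polynomial Rates: A Dimension-Free Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-layer network approximations of the minimizer of a strongly convex energy $\int L(x,u,\nabla u)\,dx$ in $d$ dimensions. Marwah, Lipton, Lu and Risteski assume that composition with the derivatives of $L$ takes Barron norm $b$ to at most $B_Lb^p$. They bound the Barron norm of an $\epsilon$-approximate solution by $(dB_L)^{\max\{p\log(1/\epsilon),\,p^{\log(1/\epsilon)}\}}$, which for $p>1$ is exponential in a power of $1/\epsilon$. For periodic problems, the setting in which their Fourier estimates are valid, we improve this to $(dB_L)^{O(\log(1/\epsilon))}$. We also remove their band-limit hypothesis and prove a matching lower bound.

Their growth hypothesis turns out to force the equation to be approximately linear when $d>5p$. We therefore also treat Lagrangians given by two-layer networks with analytic units. These equations may be nonlinear in the highest-order term, and nothing is assumed small. We show that their solutions are approximated by two-layer networks of width $\epsilon^{-C}$, with $C$ independent of $d$. The proof resums a perturbation series, using dimension-free De Giorgi and Schauder estimates.

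## 1 Introduction

Neural PDE solvers are attractive in high dimension, where grids are unaffordable. Such a solver can only be efficient if some small network is close to the solution. For linear elliptic equations, networks of size $d^{O(\log(1/\epsilon))}$ are known to suffice under natural assumptions on the coefficients [MLR21, CLL21, CH25].

Marwah, Lipton, Lu and Risteski [MLLR23] took up nonlinear variational equations. They run $T=O(\log(1/\epsilon))$ steps of preconditioned gradient descent and track the Barron norm. Each step raises that norm to the power $p$, so the final exponent is $p^T$. This leaves the following question:

*Can solutions of nonlinear elliptic PDEs be represented as cheaply as solutions of linear ones?*

We answer affirmatively in two settings. The first is the growth hypothesis of [MLLR23]. The second is a class of analytic Lagrangians whose equations are far from linear. For that class we replace gradient descent by a series whose $n$-th term has degree $n$, rather than $p^n$, in the data.

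## 2 Overview of Results

Let $\Omega=\mathbb R^d/\mathbb Z^d$ be the unit cube with periodic boundary conditions. Write $Du=(u,\nabla u)$ and $w=(y,z)\in\mathbb R\times\mathbb R^d$. Derivatives of $L$ are taken in $w$.

**Definition 1 (Energy functional).** Let $L:\Omega\times\mathbb R^{1+d}\to\mathbb R$ be continuous together with $\nabla L$ and $\nabla^2L$. Suppose $\nabla^2L\succeq\lambda I$ for some $\lambda\in(0,1]$. Set
$$\mathcal E(u)=\int_\Omega L(x,Du(x))\,dx .$$
A forcing term $-f(x)y$ is regarded as part of $L$.

By strong convexity, $\mathcal E$ has a unique minimizer $u^\star\in H^1(\Omega)$. The Euler–Lagrange equation is $-\operatorname{div}\partial_zL(x,Du)+\partial_yL(x,Du)=0$, or in weak form
$$\int_\Omega\nabla L(x,Du)\cdot D\varphi\,dx=0\qquad\text{for all }\varphi\in H^1(\Omega).\tag{1}$$

**Theorem 1 (Informal).** *Suppose that $L$ has Barron complexity $B$, either in the sense of [MLLR23] or as a two-layer network with analytic units. Then $u^\star$ is within $\epsilon$ of a function of Barron norm $(2B)^{O(\log(1/\epsilon))}$, and the implied constant does not depend on $d$. Some such equations require Barron norm $B^{\Omega(\log(1/\epsilon))}$.*

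For bounded $B$, the resulting networks have width polynomial in $1/\epsilon$ and independent of the dimension. Section 5 gives the formal statements.

## 3 Related Work

For linear equations, bounds of the form $d^{O(\log(1/\epsilon))}$ were obtained by unrolling gradient descent in [MLR21, CLL21]. Chen and Huang [CH25] treat Dirichlet and Neumann problems on the cube without band limits. Barron regularity of the solution itself is known for Schrödinger operators [CLLZ23] and for variable leading coefficients [CHYZ26]. The dimension-free bound in [CHYZ26] requires the coefficients to be close to constants in Barron norm.

For nonlinear equations, there are Barron estimates for Hamilton–Jacobi–Bellman equations with a large discount factor [FL25] or a short horizon [JW26]. Multilevel Picard methods give polynomial-cost algorithms and deep networks for semilinear equations [BGJ20, HJKN20]. In all of these works the highest-order term is linear. The closest work is [MLLR23]. We know of no earlier bound on two-layer width for quasilinear equations with large data that is both dimension-free and polynomial in $1/\epsilon$.

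Several of our tools are borrowed.

- Preconditioned descent in this setting is from [MLLR23], and Chebyshev step sizes are classical.
- Lemma 2 is in the spirit of the theory of functions operating on the Wiener algebra [HKKR59].
- Holomorphic dependence on parameters is a standard source of dimension-free rates for parametric PDEs [CCS15]. Truncating a Taylor series after a change of variable is classical, and underlies Barvinok's interpolation method [Bar16].
- Lemma 4 adapts the level-set argument of De Giorgi [DG57] and the iteration of Moser [Mos60]. It uses Gaussian weights as in [Aro67] and differentiation in the exponent as in [Gro75].
- Semigroup proofs of infinite-dimensional Schauder estimates appear in [CDP96, ABP05].

## 4 Notation and Definitions

We write $|\cdot|$ for the Euclidean norm and set $\|u\|_{H^1}=\|Du\|_{L^2}$. Functions on $\Omega$ are identified with periodic functions on $\mathbb R^d$. Let $\Pi$ be the orthogonal projection of $L^2(\Omega;\mathbb C^{1+d})$ onto $\{D\varphi:\varphi\in H^1\}$. Then (1) reads $\Pi\nabla L(\cdot,Du)=0$.

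**Definition 2.** Let $[g]_*$ be the least constant such that
$$\big(\mathbb E|g(x+Y)-g(x)|^2\big)^{1/2}\le[g]_*\,\|\mathbb E\,YY^T\|_{\rm op}^{1/2}$$
for all $x$ and all square-integrable random vectors $Y$.

This is a pointwise variant of the Lipschitz 2-summing norm of [FJ09]. It dominates the Lipschitz constant.

### 4.1 Barron Norms

**Definition 3.** For scalar or vector valued $g$, let $\|g\|_{\mathcal B}=\sum_{\omega\in\mathbb Z^d}(1+|\omega|)\,|\hat g(\omega)|$.

**Lemma 1 (Barron norm algebra).** *For scalar $g$ we have $\|gh\|_{\mathcal B}\le\|g\|_{\mathcal B}\|h\|_{\mathcal B}$. Moreover $\|\Pi h\|_{\mathcal B}\le\|h\|_{\mathcal B}$, $\|h\|_\infty\le\|h\|_{\mathcal B}$ and $[h]_*\le2\pi\|h\|_{\mathcal B}$.*

*Proof.* The weight $1+|\omega|$ is submultiplicative. At frequency $\omega$, $\Pi$ is the orthogonal projection onto the span of $(1,2\pi i\omega)$. The last two bounds follow from the triangle inequality and $|e^{2\pi i\omega\cdot Y}-1|\le2\pi|\omega\cdot Y|$. ∎

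Maurey's sampling argument, as used in [Bar93], converts Barron bounds into networks.

**Theorem 2 (Barron, Maurey).** *For real $g$ and $k\ge1$, there is a network $g_k=\sum_{i=1}^k\alpha_i\cos(2\pi\omega_i\cdot x+\beta_i)$ with $\|g-g_k\|_{H^1}\le\|Dg\|_{\mathcal B}/\sqrt k$.*

## 5 Main Result

We work under either of two assumptions.

**Assumption 1 (Polynomial growth).** We have $\nabla^2L\preceq\Lambda I$. There are $B,p\ge1$, $\epsilon_L\ge0$ and a function $\tilde L$ with continuous $\nabla\tilde L$ such that
$$|\nabla L(x,w)-\nabla\tilde L(x,w)|\le\epsilon_L|w|,\qquad\|\nabla\tilde L(\cdot,Dg)\|_{\mathcal B}\le B\max\{1,\|Dg\|_{\mathcal B}\}^p$$
for all $x,w$ and all real $g$ with $\|Dg\|_{\mathcal B}<\infty$.

Assumption 1 of [MLLR23], read for periodic functions, implies this with $B=1+(d+1)B_{\tilde L}+\|f\|_{\mathcal B}$ and with $\epsilon_L$ multiplied by $\sqrt2$. The factor $d+1$ converts their coordinatewise norm into ours. Their band-limit condition is not needed.

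**Assumption 2 (Analytic network).** The Lagrangian has the form
$$L(x,w)=\tfrac12|w|^2+\sum_{j=1}^mc_j\,\sigma_j(x,\xi_j\cdot w),\qquad c_j\ge0,\quad\sum_jc_j\le1,\quad|\xi_j|\le1 .$$
There are $B\ge1$ and $M:[0,\infty)\to[1,\infty)$ such that the functions $a_j=\partial_s\sigma_j(x,s)$ satisfy the following.

1. For each $R\ge 0$, $a_j(x,\cdot)$ extends holomorphically to the complex $1/M(R)$-neighborhood of $[-R,R]$. There, $\|a_j(\cdot,s)\|_\infty+[a_j(\cdot,s)]_*\le M(R)$.
2. The Taylor coefficients in $a_j(x,s)=\sum_na_{j,n}(x)s^n$ obey $\|a_{j,n}\|_{\mathcal B}\le B^{n+1}$.
3. One of the following holds.
   - (i) For all real $s$, $|\partial_sa_j|\le M(0)$ and $|a_j(x,s)-a_j(x',s)|\le M(0)(1+|s|)|x-x'|$.
   - (ii) $L$ splits as $\ell(z)+V(x,y)$. No growth restriction is imposed in this case.

**Theorem 3 (Main Result).** *Let $0<\epsilon<1$.*

*(a) Suppose Assumption 1 holds and $\epsilon<\|u^\star\|_{H^1}$. There is $u_\epsilon$ with*
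$$\|u_\epsilon-u^\star\|_{H^1}\le\epsilon+\frac{2\epsilon_L}{\lambda}\|u^\star\|_{H^1}.$$
*If $d>5p$, it satisfies*
$$\|Du_\epsilon\|_{\mathcal B}\le\Big(1+\frac{2B}{\lambda}\Big)^T,\qquad T=\Big\lceil\sqrt{\Lambda/\lambda}\,\log\frac{4\|u^\star\|_{H^1}}{\epsilon}\Big\rceil .$$
*If $d\le5p$, it satisfies $\|Du_\epsilon\|_{\mathcal B}\le(2B/\epsilon)^{C}$ with $C=C(p,\lambda,\Lambda)$.*

*(b) Suppose Assumption 2 holds. There is $u_\epsilon$ with*
$$\|Du_\epsilon-Du^\star\|_{\infty}\le\epsilon,\qquad\|Du_\epsilon\|_{\mathcal B}\le(2B)^{C\log(2/\epsilon)} .$$
*The constant $C$ depends only on $\lambda$ and $M(\cdot)$. In particular, it is independent of $d$, $m$ and $B$.*

**Theorem 4 (Lower bound).** *There are absolute constants $c,C>0$ with the following property. Let $B\ge C$, $0<\epsilon\le c$ and $d\ge1+\log(1/\epsilon)$. Then some $L$ satisfies Assumption 1 with $(\lambda,\Lambda,p,\epsilon_L)=(\frac12,\frac32,1,0)$, has $\|u^\star\|_{H^1}\le1$, and is such that*
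$$\|v-u^\star\|_{H^1}\le\epsilon\quad\Longrightarrow\quad\|v\|_{\mathcal B}\ge B^{c\log(1/\epsilon)} .$$
*This $L$ also satisfies Assumption 2, with $M(\cdot)$ depending only on $B$.*

*Remark 1:* Compared with Theorem 4 of [MLLR23], part (a) replaces the exponent $p^T$ by $T$. For $d>5p$ it also lowers the number of steps from order $(\Lambda^5/\lambda^6)\log(1/\epsilon)$ to order $\sqrt{\Lambda/\lambda}\log(1/\epsilon)$. The error due to $\epsilon_L$, which there grows exponentially in $T$, no longer depends on $T$. By our Theorem 4, the joint dependence on $B$ and $\epsilon$ in (a) is optimal up to the constant in the exponent.

*Remark 2:* Part (b) covers, for example,
$$\tfrac12|w|^2+\sum_jc_j\beta_j(x)\log\cosh(\xi_j\cdot w)-f(x)y\quad\text{and}\quad\tfrac12|w|^2+y^4+B_0\sum_jc_j(e_j\cdot z)^4-f(x)y .$$
Here $\beta_j\ge0$, $|e_j|\le1$ and $\|\beta_j\|_{\mathcal B},\|f\|_{\mathcal B}\le B_0$, with $B_0$ arbitrarily large. After rescaling the $c_j$ to make room for the remaining terms, Lemma 1 gives $B$ and $M(\cdot)$ depending only on $B_0$. By Theorem 2, width $(2/\epsilon)^{C(B_0)}$ then suffices in every dimension. Theorem 4 shows that a power of $1/\epsilon$ in the Barron norm is unavoidable under Assumption 2.

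*Remark 3:* The theorem of [MLLR23] is stated with Dirichlet conditions, but its Barron estimate (Lemma 8 there) inverts $I-\Delta$ as a periodic Fourier multiplier. The distinction matters. Appendix D shows that approximants vanishing on $\partial[0,1]^d$ need Barron norm exponential in $d$ at accuracy of order $d^{-2}$, already for $-\Delta u=1$. We therefore work on the torus, where strong convexity in $y$ takes the place of the Poincaré inequality.

## 6 Proof of Main Result

Part (a) rests on a rigidity property of Assumption 1. Part (b) has two steps:

1. We deform $\frac12|w|^2$ into $L$ along a parameter $t\in[0,1]$. We show that the minimizer is holomorphic in $t$ on a neighborhood of $[0,1]$ that does not shrink with $d$.
2. We bound the Barron norms of its Taylor coefficients at $t=0$, and resum the series to reach $t=1$.

### 6.1 Convergence Rate under Polynomial Growth

The next two lemmas are proved in Appendix A.

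**Lemma 2 (Rigidity).** *If Assumption 1 holds and $d>5p$, then $\nabla\tilde L(x,\cdot)$ is affine for every $x$.*

**Lemma 3.** *Suppose Assumption 1 holds, $d\le5p$ and $\epsilon_L\le\lambda/2$. There are $C,s>0$, depending only on $p,\lambda,\Lambda$, such that for all $h$*
$$\|u^\star(\cdot+h)-u^\star\|_{H^1}\le\frac{2\epsilon_L}{\lambda}\|u^\star\|_{H^1}+(2B)^C|h|^s .$$

*Proof of Theorem 3(a).* If $\epsilon_L>\lambda/2$, take $u_\epsilon=0$. Assume from now on that $\epsilon_L\le\lambda/2$.

Let $d>5p$. By Lemma 2, $\nabla\tilde L(x,w)=\nabla L(x,0)+\tilde A(x)w$ with $\tilde A$ symmetric. Letting $w\to0$ gives $\|\tilde A-\nabla^2L(\cdot,0)\|_{\rm op}\le\epsilon_L$, so $\frac\lambda2I\preceq\tilde A\preceq2\Lambda I$. Apply the growth bound to $0$ and to $\pm g/\|Dg\|_{\mathcal B}$. This gives
$$\|\nabla\tilde L(\cdot,Dg)\|_{\mathcal B}\le B(1+\|Dg\|_{\mathcal B}).\tag{2}$$

Let $\tilde u$ solve (1) for $\tilde L$, and put $e=\tilde u-u^\star$. The two equations yield
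$$\tfrac\lambda2\|e\|_{H^1}^2\le\int(\nabla L-\nabla\tilde L)(x,Du^\star)\cdot De\le\epsilon_L\|u^\star\|_{H^1}\|e\|_{H^1}.$$
Hence $\|e\|_{H^1}\le\frac{2\epsilon_L}{\lambda}\|u^\star\|_{H^1}$ and $\|\tilde u\|_{H^1}\le2\|u^\star\|_{H^1}$.

Let $s_1,\dots,s_T$ be the Chebyshev nodes of $[\lambda/2,2\Lambda]$. On that interval, $|\prod_i(1-s/s_i)|\le2e^{-T\sqrt{\lambda/\Lambda}}$. Define
$$u_0=0,\qquad Du_i=Du_{i-1}-s_i^{-1}\,\Pi\nabla\tilde L(\cdot,Du_{i-1}).$$
Then $D(u_T-\tilde u)=-\prod_i(I-s_i^{-1}\Pi\tilde A)D\tilde u$. On the range of $\Pi$, the operator $\Pi\tilde A$ is self-adjoint with spectrum in $[\lambda/2,2\Lambda]$. Thus $\|u_T-\tilde u\|_{H^1}\le\epsilon$. By (2) and Lemma 1, each step multiplies $1+\|Du_i\|_{\mathcal B}$ by at most $1+2B/\lambda$. Take $u_\epsilon=u_T$.

Now let $d\le5p$. Convolve $u^\star$ with a standard mollifier of radius $\eta$, where $(2B)^C\eta^s=\epsilon$. Lemma 3 gives the error bound. By Cauchy–Schwarz and Plancherel, $\|Du_\epsilon\|_{\mathcal B}\le C\eta^{-d/2-1}\|u^\star\|_{H^1}$. Testing (1) with $u^\star$ gives $\|u^\star\|_{H^1}\le B/\lambda$, which completes the proof. ∎

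### 6.2 Dimension-Free Analytic Continuation

We now work under Assumption 2. Every linearization of (1) has the form
$$\int_\Omega Dv\cdot D\varphi+\sum_jc_j\,(b_j\,\xi_j\cdot Dv+F_j)\;\xi_j\cdot D\varphi\;dx=0\qquad\text{for all }\varphi\in H^1 .\tag{3}$$
Here $b_j,F_j$ are bounded functions, the $b_j$ are real, and for some number $M\ge1$
$$|b_j|\le M,\qquad A:=I+\sum_jc_jb_j\xi_j\xi_j^T\succeq\lambda I .\tag{4}$$

Write $\xi_j=(\xi_j^0,\xi_j')\in\mathbb R\times\mathbb R^d$, and set
$$S=\sum_jc_j\xi_j'\xi_j'^T,\qquad\theta=8M^2/\lambda,\qquad\Sigma=I+\theta S .$$
The bound $\operatorname{tr}S\le1$ will play the role of a bound on the dimension.

For a center $x_0$, let $\gamma_r$ be the density of $N(x_0,2r\Sigma)$, and write $\langle\phi\rangle_r=\int_{\mathbb R^d}\phi\,\gamma_r$. For continuous periodic $\phi$ define
$$\|\phi\|_\alpha=\|\phi\|_\infty+\sup_{x_0,\ 0<r\le1}r^{-\alpha/2}\big\langle|\phi-\phi(x_0)|^2\big\rangle_r^{1/2}.$$
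This is a Banach algebra norm. Let $X$ be the Banach space of complex $C^1$ functions on $\Omega$ for which
$$\|v\|_X=\sup\{\|\xi\cdot Dv\|_\alpha:\ \xi\in\mathbb R^{1+d},\ |\xi|\le1\}<\infty .$$

**Lemma 4 (De Giorgi estimate).** *There are $\alpha\in(0,\frac12)$ and $C$, depending only on $\lambda$ and $M$, such that every real $C^1$ solution of (3)–(4) satisfies $\|v\|_\alpha\le C\max_j\|F_j\|_\infty$.*

**Lemma 5 (Schauder estimate).** *With this $\alpha$, suppose also that $\|b_j\|_\alpha\le M'$ and $\|F_j\|_\alpha<\infty$. Then (3) has a unique solution in $X$, and $\|v\|_X\le C(\lambda,M,M')\max_j\|F_j\|_\alpha$.*

For $t\in[0,1]$, let $u^{(t)}$ be the minimizer for $L_t=(1-t)\frac12|w|^2+tL$. Then $\nabla^2L_t\succeq\lambda I$, $u^{(0)}=0$ and $u^{(1)}=u^\star$.

**Lemma 6 (Continuation).** *There are $M$, $C$ and $\delta\in(0,1)$, depending only on $\lambda$ and $M(\cdot)$, such that $t\mapsto u^{(t)}$ extends to a holomorphic map from $U=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<\delta\}$ into $X$, with $\|u^{(t)}\|_X\le C$.*

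These three lemmas are proved in Appendix B.

### 6.3 Bounding the Barron Norm

**Lemma 7.** *Write $u^{(t)}=\sum_{n\ge1}t^nv_n$ near $t=0$. Then $\|Dv_n\|_{\mathcal B}\le(2B)^{2n}$.*

*Proof.* For small $t$, the equation reads
$$Du^{(t)}=-t\,\Pi\sum_jc_j\xi_j\sum_{l\ge0}a_{j,l}\,(\xi_j\cdot Du^{(t)})^l .$$
Comparing coefficients expresses $Dv_n$ as a finite sum of terms involving $v_1,\dots,v_{n-1}$. By Lemma 1 and induction, $\|Dv_n\|_{\mathcal B}$ is at most the $n$-th coefficient of the power series $Y(t)$ defined by $Y=tB/(1-BY)$ and $Y(0)=0$. That coefficient is $\frac1n\binom{2n-2}{n-1}B^{2n-1}\le(2B)^{2n}$. ∎

*Proof of Theorem 3(b).* Let $\phi$ map the unit disc conformally onto the convex set $U$, with $\phi(0)=0$ and $\phi'(0)>0$. By symmetry, $\phi$ has real coefficients. The number $\varrho=\phi^{-1}(1)\in(0,1)$ depends only on $\delta$.

Expand $u^{(\phi(s))}=\sum_{n\ge1}s^nV_n$. Lemma 6 and Cauchy's estimate give $\|V_n\|_X\le C$. So the real function $u_\epsilon=\sum_{n\le T}\varrho^nV_n$ satisfies
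$$\|Du_\epsilon-Du^\star\|_\infty\le C\varrho^T/(1-\varrho)\le\epsilon$$
for some $T\le C'\log(2/\epsilon)$.

On the other hand, $V_n=\sum_{l\le n}\phi_{l,n}v_l$, where $\phi_{l,n}$ is the coefficient of $s^n$ in $\phi(s)^l$. Since $|\phi|\le2$, we have $|\phi_{l,n}|\le2^l$. Lemma 7 gives $\|DV_n\|_{\mathcal B}\le2(8B^2)^n$, and hence $\|Du_\epsilon\|_{\mathcal B}\le4(8B^2)^T$. ∎

## 7 Conclusion and Future Work

For both classes of Lagrangians, Barron norm $(2B)^{O(\log(1/\epsilon))}$ suffices, which is what linear equations already require.

Part (b) has limitations. We have not tracked how its exponent depends on $\lambda$ and $M(\cdot)$. A Lagrangian containing $|z|^4$ satisfies Assumption 2 only with $M(\cdot)$ growing in $d$, so we obtain no dimension-free rate for it. It is open whether such a rate holds there, and what the optimal rate is for non-analytic units.

## A Proofs from Section 6.1

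For $N$ a power of two, the Rudin–Shapiro signs $\varepsilon_1,\dots,\varepsilon_N\in\{\pm1\}$ satisfy $|\sum_l\varepsilon_le^{il\vartheta}|\le\sqrt{2N}$ for all real $\vartheta$.

### A.1 Proof of Lemma 2

Put $\Phi=\nabla\tilde L$. By translation it suffices to treat $x=0$. Fix $w_0,\dots,w_d\in\mathbb R^{1+d}$, smooth periodic functions $h_i$ with $Dh_i(0)=w_i$, and $\eta\in(0,\frac12)$.

Let $\varepsilon_1,\dots,\varepsilon_N$ be a Rudin–Shapiro sequence of length $N/2$ followed by its negative. These signs sum to zero, and their exponential sums are at most $2\sqrt N$.

Fix a smooth bump $\chi_0$ supported in $(-\frac12,\frac12)$ and equal to $1$ near $0$. Let $\chi$ be the periodization of $\sum_{l:\varepsilon_l=1}\chi_0(Ns/\eta-l)$. With constants independent of $N$, we have $\|\chi\|_{L^2}\le C$ and $\|\chi'''\|_{L^2}\le CN^3$. Cauchy–Schwarz on $|k|\le N$ and on $|k|>N$ gives $\sum_k(1+|k|)^2|\hat\chi(k)|\le CN^{5/2}$. Therefore
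$$g=h_0+\sum_{i=1}^d\chi(x_i)h_i\qquad\text{satisfies}\qquad\|Dg\|_{\mathcal B}\le CN^{5/2}.$$

Consider the signed average
$$J=N^{-d}\sum_{l\in\{1,\dots,N\}^d}\varepsilon_{l_1}\cdots\varepsilon_{l_d}\,\Phi\big(\eta l/N,\,Dg(\eta l/N)\big).$$
Expanding $\Phi(\cdot,Dg)$ in its Fourier series gives
$$|J|\le(2/\sqrt N)^d\,\|\Phi(\cdot,Dg)\|_{\mathcal B}\le CN^{(5p-d)/2},$$
which tends to $0$ as $N\to\infty$.

At the point $\eta l/N$ we have $Dg=w_0+\sum_{i:\varepsilon_{l_i}=1}w_i+O(\eta)$, uniformly in $N$. All $2^d$ sign patterns occur equally often. By continuity of $\Phi$,
$$J=2^{-d}\sum_{I\subset\{1,\dots,d\}}(-1)^{d-|I|}\,\Phi\Big(0,\,w_0+\sum_{i\in I}w_i\Big)+o(1)$$
as $\eta\to0$, uniformly in $N$.

Let $N\to\infty$ and then $\eta\to0$. All mixed differences of order $d$ of $\Phi(0,\cdot)$ vanish, and hence so do its distributional derivatives of order $d$. So $\Phi(0,\cdot)$ is a polynomial. It is bounded by $|\nabla L(0,0)|+(\Lambda+\epsilon_L)|w|$, so it is affine. ∎

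### A.2 Proof of Lemma 3

Constants here may depend on $d$, since $d\le5p$.

We first recall the argument for Meyers' estimate [Mey63]. The field $Du^\star$ is the unique $L^2$ fixed point of $G\mapsto\Pi(G-\Lambda^{-1}\nabla L(\cdot,G))$. The inner map is pointwise $(1-\lambda/\Lambda)$-Lipschitz. By the Mikhlin and Riesz–Thorin theorems, $\|\Pi\|_{L^q\to L^q}\to1$ as $q\downarrow2$. So the map is also a contraction on some $L^q$ with $q>2$. Since $|\nabla L(\cdot,0)|\le B$, we get $\|Du^\star\|_{L^q}\le CB$.

Given $x$ and $w$, choose a trigonometric polynomial $g$ with $Dg(x)=w$ and $\|Dg\|_{\mathcal B}\le C|w|$. By Lemma 1, $Dg$ is $C|w|$-Lipschitz and $\nabla\tilde L(\cdot,Dg)$ is $CB(1+|w|)^p$-Lipschitz. Consequently
$$|\nabla L(x+h,w)-\nabla L(x,w)|\le2\epsilon_L|w|+CB(1+|w|)^p|h| .$$
The left side is also at most $CB(1+|w|)$. Hence, for $s\in(0,1)$, it is at most
$$2\epsilon_L|w|+CB|h|^s(1+|w|)^{1+sp}.$$
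Choose $s$ with $2(1+sp)\le q$.

Test the equations for $u^\star$ and $u^\star(\cdot+h)$ with their difference. This gives
$$\lambda\|u^\star(\cdot+h)-u^\star\|_{H^1}\le\|\nabla L(\cdot+h,Du^\star)-\nabla L(\cdot,Du^\star)\|_{L^2}.$$
The pointwise bound and the $L^q$ bound now give the claim. ∎

## B Proofs from Section 6.2

We use three standard dimension-free Gaussian inequalities (see [Gro75, Led01]). Write $\operatorname{Ent}\phi=\langle\phi\log\phi\rangle_r-\langle\phi\rangle_r\log\langle\phi\rangle_r$, and note that $\Sigma\preceq(1+\theta)I$.

- **Log-Sobolev.** $\operatorname{Ent}(\phi^2)\le4r(1+\theta)\langle|\nabla\phi|^2\rangle_r$.
- **$L^1$ Poincaré.** If $\phi\ge0$ vanishes on a set of $\gamma_r$-measure at least $\frac12$, then $\langle\phi\rangle_r\le C\sqrt r\,\langle|\nabla\phi|\rangle_r$.
- **Concentration.** If $Z$ is a standard Gaussian vector and $\mathbb P(Z\in E)\ge\beta$, then $\|\operatorname{dist}(Z,E)\|_{L^8}\le C\sqrt{\log(e/\beta)}$.

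By concentration, a function $\phi$ with $\alpha$-Hölder constant $H$ and $\gamma_r$-median $a$ satisfies
$$\langle(\phi-a)^2\rangle_r^{1/2}\le CHr^{\alpha/2}.\tag{5}$$

### B.1 Proof of Lemma 4

Constants depend only on $\lambda$ and $M$, and not on $\alpha$. Put
$$\kappa=\max_j\|F_j\|_\infty,\qquad K=\kappa+\|v\|_\infty,\qquad J_j=b_j\,\xi_j\cdot Dv+F_j,\qquad\mathcal F=\sum_jc_jF_j\xi_j .$$

**Step 1: energy inequalities.** Let $\zeta=\nabla\log\gamma_r$ and $\rho^2=\zeta\cdot S\zeta$. Since $\operatorname{tr}(S\Sigma^{-1})\le1$,
$$\partial_r\gamma_r=\operatorname{div}(\Sigma\nabla\gamma_r)\ge\Delta\gamma_r+\theta\Big(\rho^2-\frac1{2r}\Big)\gamma_r .$$
Let $\psi=\psi(v)$ be either $v^2$ or $(v-a)_+^q$, with $a\in\mathbb R$ and $q\ge2$. Then
$$\frac d{dr}\langle\psi\rangle_r\ge-\langle\psi'\nabla v\cdot\zeta\rangle_r+\theta\langle\psi\rho^2\rangle_r-\frac\theta{2r}\langle\psi\rangle_r .$$
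Testing (3) with the periodization of $\psi'(v)\gamma_r$ gives
$$-\langle\psi'\nabla v\cdot\zeta\rangle_r=\big\langle(ADv+\mathcal F)\cdot(\psi',\psi''\nabla v)\big\rangle_r+\Big\langle\psi'\sum_jc_jJ_j\,\xi_j'\cdot\zeta\Big\rangle_r .$$
By Cauchy–Schwarz, $|\sum_jc_jJ_j\,\xi_j'\cdot\zeta|\le(M|Dv|+\kappa)\rho$. The positive term $\theta\psi\rho^2$ absorbs this by Young's inequality, which is the reason for choosing $\Sigma$ larger than $I$. With $\psi'^2/\psi=0$ where $\psi=0$, we obtain
$$\frac d{dr}\langle\psi\rangle_r\ge\Big\langle(ADv+\mathcal F)\cdot(\psi',\psi''\nabla v)-\frac{\psi'^2}{4\theta\psi}(M|Dv|+\kappa)^2-\frac{\theta}{2r}\psi\Big\rangle_r .$$

For $\psi=v^2$, the choice $\theta=8M^2/\lambda$ yields
$$\frac d{dr}\langle v^2\rangle_r\ge\lambda\langle|Dv|^2\rangle_r-\frac\theta{2r}\langle v^2\rangle_r-C\kappa^2 .\tag{6}$$

For $\psi=(v-a)_+^q$ we have $\psi'^2\le2\psi\psi''$. The second term in the bracket is then at most $\frac\lambda8\psi''(|\nabla v|^2+K^2)$ in absolute value. The first is at least
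$$\lambda\psi''|\nabla v|^2-CK\psi''|\nabla v|-C|\psi'|(|\nabla v|+K).$$
Young's inequality now gives, for $r\le1$ and uniformly in $a$ and $q$,
$$\frac d{dr}\langle\psi\rangle_r\ge\frac\lambda2\langle\psi''|\nabla v|^2\rangle_r-\frac Cr\langle\psi\rangle_r-CK^2\langle\psi''\rangle_r .\tag{7}$$

**Step 2: local boundedness.** We claim that for $0<r_0\le1$,
$$(v(x_0)-a)_+\le C\langle(v-a)_+^2\rangle_{r_0}^{1/2}+CK\sqrt{r_0}.\tag{8}$$
We may assume $g=(v-a)_+\not\equiv0$. For $r\le r_0$ set
$$\beta=\frac{\lambda}{4(1+\theta)}\le\frac14,\qquad q(r)=2(r_0/r)^\beta,\qquad N(r)=\langle g^{q(r)}\rangle_r^{1/q(r)} .$$
With $\partial_r$ taken at fixed $q$,
$$(\log N)'=\frac{1}{q\langle g^q\rangle_r}\Big(\partial_r\langle g^q\rangle_r-\frac\beta r\operatorname{Ent}(g^q)\Big).$$
We have $\psi''|\nabla v|^2\ge2|\nabla g^{q/2}|^2$. So by log-Sobolev, the gradient term in (7) dominates the entropy term. Also $\langle\psi''\rangle_r\le q^2N^{q-2}$. Thus
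$$(N^2)'\ge-\frac{C}{rq}N^2-CqK^2 .$$
Since $\int_0^{r_0}\frac{dr}{rq}=\frac1{2\beta}$ and $\int_0^{r_0}q\,dr\le3r_0$, Grönwall's inequality gives $N(r)^2\le C(N(r_0)^2+K^2r_0)$. Finally $N(r)\ge\langle g^2\rangle_r^{1/2}\to g(x_0)$ as $r\to0$. This proves (8). Both (7) and (8) also hold for $-v$.

**Step 3: global boundedness.** Let $y(r)=\langle v^2\rangle_r$ and $r_1=\theta/\lambda$. For $r\ge r_1$, (6) gives $y'\ge\frac\lambda2y-C\kappa^2$. Since $y$ is bounded, $y(r_1)\le C\kappa^2$.

For $r\le r_1$, (6) gives $(r^{\theta/2}y)'\ge-C\kappa^2r^{\theta/2}$, so $y(r)\le Cr^{-\theta/2}\kappa^2$. By (8), for $r\le1$,
$$\|v\|_\infty\le Cr^{-\theta/4}\kappa+C\sqrt r\,(\kappa+\|v\|_\infty).$$
Fixing a small $r$ yields $K\le C\kappa$.

**Step 4: Hölder continuity.** Let $H<\infty$ be the $\alpha$-Hölder constant of $v$ on $\mathbb R^d$, and put $\delta=\alpha^{1/8}$. We show that $H\le K/\delta$ for a suitably small $\alpha$.

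Suppose instead that $H>K/\delta$. Take points with $0<|x_1-x_0|=\sqrt r\le1$, and center the Gaussians at $x_0$. Choose $a$ with $\gamma_r\{v<a\}\le\alpha\le\gamma_r\{v\le a\}$, and set
$$W=\frac{v-a}{Hr^{\alpha/2}} .$$
Inequalities (7) and (8) hold for $W$ and for $1-W$, with $K$ replaced by $\delta/\sqrt r$.

We first show that $W$ lies essentially in $[0,1]$. In the standard Gaussian coordinate $Z$ of $\gamma_r$, we have $|W(Z)-W(Z')|\le(C|Z-Z'|)^\alpha$. Since $s^\alpha\le1+\alpha s$,
$$(W-1)_+\le C\alpha\operatorname{dist}(Z,\{W\le0\}),\qquad(-W)_+\le\big(1+C\operatorname{dist}(Z,\{W\ge0\})\big)\mathbf 1_{W<0}.$$
Concentration and Hölder's inequality give, at $r'=r$,
$$\big\langle(W-1)_+^4+(-W)_+^4\big\rangle_{r'}\le C\delta^4 .\tag{9}$$
By (7) with $q=4$, each of these two averages $y$ satisfies $y'\ge-\frac Cr(y+\delta^4)$ on $[r/2,r]$. Hence (9) holds for all $r'\in[r/2,r]$.

Replacing $W$ by $1-W$ if necessary, we may assume that
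$$I=\big\{r'\in[r/2,r]:\ \gamma_{r'}\{W\le\tfrac12\}\ge\tfrac12\big\}$$
has length at least $r/4$. Let $\nu$ be the measure $\gamma_{r'}(x)\,dx\,dr'/r$ on $\mathbb R^d\times I$.

Fix $n\ge2$, assume $\delta\le2^{-n}$, and put $k_i=1-2^{-i}$ for $1\le i\le n$. By (9), $\langle(W-k_i)_+^2\rangle_{r'}\le C4^{-i}$. Integrating (7) with $q=2$ over $[r/2,r]$ gives
$$\int_{W>k_i}|\nabla W|^2\,d\nu\le C4^{-i}/r .$$
For $i<n$, apply the $L^1$ Poincaré inequality to $\min\{(W-k_i)_+,2^{-i-1}\}$ at each $r'\in I$. With Cauchy–Schwarz,
$$2^{-i-1}\nu\{W\ge k_n\}\le C\sqrt r\int_{k_i<W<k_{i+1}}|\nabla W|\,d\nu\le C2^{-i}\,\nu\{k_i<W<k_{i+1}\}^{1/2}.$$
Multiply by $2^i$, square, and sum over $i$. This gives $\nu\{W\ge k_n\}\le Cn^{-1/2}$. So some $r'\in I$ has $\gamma_{r'}\{W\ge k_n\}\le Cn^{-1/2}$. For this $r'$, (9) implies
$$\langle(W-k_n)_+^4\rangle_{r'}^{1/4}\le C(2^{-n}n^{-1/8}+\delta),\qquad\langle(-W)_+^4\rangle_{r'}^{1/4}\le C\delta .$$

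The density of $N(x_1,2r'\Sigma)$ relative to $\gamma_{r'}$ has $L^2(\gamma_{r'})$ norm at most $e^{1/2}$. So the same bounds hold in $L^2$ with either center $x_0$ or $x_1$. By (8), at both points,
$$-C\delta\le W\le1-2^{-n}+C(2^{-n}n^{-1/8}+\delta).$$
Choose $n$ large and then $\alpha$ small, so that $|W(x_0)-W(x_1)|\le1-2^{-n-1}$.

For points at distance more than $1$, we have $|v(x_0)-v(x_1)|\le2K\le H/2$. Together these bounds give $H\le(1-2^{-n-1})H$, a contradiction. Hence $H\le K/\delta$.

**Step 5: conclusion.** Fix this $\alpha$, and let $a$ be a $\gamma_r$-median of $v$. By (5) and (8), both $\langle(v-a)^2\rangle_r^{1/2}$ and $|v(x_0)-a|$ are at most $C(H+K)r^{\alpha/2}$. Steps 3 and 4 give $\|v\|_\alpha\le C\kappa$. ∎

### B.2 Proof of Lemma 5

Constants may now depend on $M'$. By linearity we may assume the $F_j$ are real. Put $\kappa=\max_j\|F_j\|_\alpha$.

Two Gaussians $\gamma_r$ whose centers are at distance $\sqrt r$ have overlap bounded below by an absolute constant. Hence $\|\cdot\|_\alpha$ controls the usual $\alpha$-Hölder norm. Lax–Milgram gives a unique $H^1$ solution $v$. Weak solutions with Hölder coefficients and data are $C^1$ [GT01, §8.11], a fact we use only qualitatively. Lemma 4 then gives $\|v\|_\alpha\le C\kappa$. Set $\Gamma=\|\nabla v\|_\infty+\kappa$.

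**Freezing the coefficients.** Fix $x_0$, and let $A_0=I+\sum_jc_jb_j(x_0)\xi_j'\xi_j'^T$. In the sense of distributions,
$$\operatorname{div}(A_0\nabla v)=h-\sum_jc_j\,\xi_j'\cdot\nabla G_j,$$
where $h=v+\sum_jc_j\xi_j^0J_j$ and
$$G_j=(b_j-b_j(x_0))\,\xi_j\cdot Dv+b_j(x_0)\xi_j^0(v-v(x_0))+F_j-F_j(x_0).$$
Thus $\|h\|_\infty\le C\Gamma$, and $\langle G_j^2\rangle_r^{1/2}\le C\Gamma r^{\alpha/2}$ for $r\le1$.

Let $Q_r$ be convolution with $N(0,2rA_0)$. We have $\lambda I\preceq A_0\preceq\Sigma$ and $\det\Sigma\le e^\theta$. The trace norm of $A_0-I$ is at most $M$, so $\det A_0\ge e^{-M/\lambda}$. Hence the density of $N(x_0,2rA_0)$ is at most $C\gamma_r$.

Let $\partial^n$ denote $n\le3$ derivatives in unit directions. For $|x-x_0|\le\sqrt r$,
$$|\partial^nQ_r\phi(x)|\le Cr^{-n/2}\langle\phi^2\rangle_r^{1/2}.$$
To see this, divide the differentiated kernel at $x$ by the kernel at $x_0$. The ratio is $r^{-n/2}$ times a polynomial in at most three Gaussian linear forms, times the exponential of a fourth. All coefficients and variances are bounded by $C$, so Cauchy–Schwarz gives the bound.

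Since $\partial_rQ_rv=Q_r\operatorname{div}(A_0\nabla v)$, it follows that
$$|\partial_r\partial^nQ_rv(x)|\le C\Gamma r^{(\alpha-n-1)/2}\qquad(n=1,2;\ \ |x-x_0|^2\le r\le1).\tag{10}$$

**Gradient bound.** Let $\phi=\partial_ev$ with $|e|=1$. Integrating (10) with $n=1$ from $0$ to $r$ gives
$$|Q_r\phi(x_0)-\phi(x_0)|\le C\Gamma r^{\alpha/2}.\tag{11}$$
Also $|Q_r\phi(x_0)|\le Cr^{-1/2}\|v\|_\infty$. Taking the supremum over $x_0$ and $e$, with $r$ small and fixed, yields $\Gamma\le C\kappa$.

**Hölder bound.** Let $|x_1-x_0|=\sqrt r\le1$. Integrating (10) with $n=2$ from $r$ to $1$ bounds $|\nabla Q_r\phi|$ by $C\kappa r^{(\alpha-1)/2}$ on the segment $[x_0,x_1]$. Therefore
$$|Q_r\phi(x_0)-Q_r\phi(x_1)|\le C\kappa r^{\alpha/2}.$$

Let $A_1$ and $Q^1_r$ be the corresponding objects frozen at $x_1$. The Frobenius norm of $A_1-A_0$ is at most $Cr^{\alpha/2}$. The relative entropy of the two Gaussians is $\frac12\sum_i(\mu_i-1-\log\mu_i)\le Cr^\alpha$, where $\mu_i\in[1/C,C]$ are the eigenvalues of $A_0^{-1/2}A_1A_0^{-1/2}$. By Pinsker's inequality,
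$$|Q_r\phi(x_1)-Q_r^1\phi(x_1)|\le C\kappa r^{\alpha/2}.$$
Combine these two bounds with (11) at $x_0$ and at $x_1$. Since also $\|\phi\|_\infty\le C\kappa$, the $\alpha$-Hölder constant of $\phi$ is at most $C\kappa$.

Finally, let $a$ be a $\gamma_r$-median of $\phi$. By (5) and the kernel domination, both $\langle(\phi-a)^2\rangle_r^{1/2}$ and $|Q_r\phi(x_0)-a|$ are at most $C\kappa r^{\alpha/2}$. With (11), this gives $\|\phi\|_\alpha\le C\kappa$. ∎

### B.3 Proof of Lemma 6

Constants depend only on $\lambda$ and $M(\cdot)$. Let $u$ be a real $C^1$ solution of (1) for $L_t$, with $t\in[0,1]$. By strong convexity, $u=u^{(t)}$. Two functions built from $u$ solve equations of the form (3).

- The function $v=u$ does so with $F_j=t\,a_j(x,0)$.
- The function $v=u(\cdot+h)-u$ does so with $F_j=t\,(a_j(x+h,s)-a_j(x,s))$, where $s=\xi_j\cdot Du(x+h)$.

In both cases $b_j$ is an average of $t\,\partial_sa_j(x,\cdot)$ along a segment. So $A$ is an average of Hessians of $L_t$, and $A\succeq\lambda I$.

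**Step 1: a uniform bound $\|Du\|_\infty\le R$.** In case (i), use Appendix B.1 with $M=M(0)$. Lemma 4 gives $\|u\|_\infty\le C$. Let $P=\|\nabla u\|_\infty$ and $r\le1$. Integrating (6) shows that, for each $x_0$, some $r'\in[r/2,r]$ has $\langle|Du|^2\rangle_{r'}\le C/r$.

Difference quotients of $u$ solve (3) with $K\le C(1+P)$. Apply (8) to them at scale $r'$ and let $h\to0$. This gives
$$P\le Cr^{-1/2}+C(1+P)\sqrt r .$$
Fixing a small $r$ yields $P\le C$.

In case (ii), write $L_t=\ell_t(z)+V_t(x,y)$ and put $R_0=M(0)/\lambda$. Then $\ell_t$ is convex, $\partial_y^2V_t\ge\lambda$ and $|\partial_yV_t(x,0)|\le M(0)$. Test the equation with $(u-R_0)_+$, after subtracting the constant vector $\nabla\ell_t(0)$ from the flux. The gradient term is nonnegative, and $\partial_yV_t(x,u)>0$ where $u>R_0$. So $u\le R_0$, and likewise $u\ge-R_0$.

For $|y|\le R_0$, the function $\partial_yV_t(\cdot,y)$ is $M(R_0)$-Lipschitz. Test the difference of the equations for $u(\cdot+h)$ and $u$ with $(u(\cdot+h)-u-M(R_0)|h|/\lambda)_+$. The same sign argument shows that this test function vanishes. Thus $\|\nabla u\|_\infty\le M(R_0)/\lambda$.

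**Step 2: a uniform bound in $X$.** Set $M=M(R)^2$. By Cauchy's estimate, this bounds $|\partial_sa_j|$ on $[-R,R]$. This choice fixes $\Sigma$, $\alpha$ and $X$. Lemma 4 gives $\|u\|_\alpha\le C$ and $\|u(\cdot+h)-u\|_\alpha\le C|h|$. Dividing by $|h|$ and letting $h\to0$ yields $\|u\|_X\le C$.

**Step 3: a uniform disc around $t$.** Let $\beta_{j,n}(x)=\frac1{n!}\partial_s^na_j(x,\xi_j\cdot Du(x))$. For $s\in[-R,R]$, Cauchy's formula bounds both $\|\cdot\|_\infty$ and $[\cdot]_*$ of $\frac1{n!}\partial_s^na_j(\cdot,s)$ by $M(R)^{n+1}$. It bounds the Lipschitz constant in $s$ by $(n+1)M(R)^{n+2}$. With Step 2, we get $\|\beta_{j,n}\|_\alpha\le C^{n+1}$.

For small $v$, the equation for $u+v$ at parameter $t+\tau$ is (3) with $b_j=t\beta_{j,1}$ and
$$F_j(\tau,v)=\tau\sum_{n\ge0}\beta_{j,n}(\xi_j\cdot Dv)^n+t\sum_{n\ge2}\beta_{j,n}(\xi_j\cdot Dv)^n .$$
Let $\mathcal T_\tau(v)$ be the solution given by Lemma 5 for these data, with $\tau$ complex. On a small ball $\|v\|_X\le\eta$, the algebra property bounds $\|\mathcal T_\tau(v)\|_X$ by $C(|\tau|+\eta^2)$. It bounds the Lipschitz constant of $\mathcal T_\tau$ by $C(|\tau|+\eta)$.

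Choose $\eta$ and then $\delta$ small, independently of $t$. For $|\tau|<\delta$, $\mathcal T_\tau$ is then a $\frac12$-contraction of the ball. Its iterates from $0$ are holomorphic in $\tau$, are real for real $\tau$, and converge uniformly. So the fixed point has the same two properties.

**Step 4: gluing.** Start from $u^{(0)}=0$ and apply Step 3 in increments of $\delta/2$. This shows that $u^{(t)}$ is a $C^1$ solution for every $t\in[0,1]$. So each such $t$ is the center of a disc of radius $\delta$ carrying a holomorphic extension bounded by $C$ in $X$. If two discs overlap, their extensions agree on a subinterval of $[0,1]$, and hence on the whole overlap. The union of the discs is $U$. ∎

## C Proof of Theorem 4

Let $N$ be the largest power of two with $4N^2\le B$, and let $1\le n<d$. With Rudin–Shapiro signs $\varepsilon_l$, put
$$V_0(s)=(2N)^{-1/2}\sum_{l=1}^N\varepsilon_l\cos2\pi ls,\qquad V=\frac1n\sum_{i=1}^nV_0(x_i),\qquad\Psi=\prod_{i=1}^nV_0(x_i).$$
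Then $V_0$ has mean zero, $|V_0|\le1$, $\|V_0\|_{L^2}^2=\frac14$ and $\|V_0\|_{\mathcal B}\le2N^{3/2}$. Its nonzero Fourier coefficients have modulus $(8N)^{-1/2}$.

For $\mu=2\pi nN$ and $\vartheta\in[-\frac12,\frac12]$, define
$$L=\tfrac12|w|^2-\tfrac\vartheta2V(x)z_d^2-f(x)y,\qquad f=\tfrac Nn\cos\mu x_d .$$
We have $\|f\|_{\mathcal B}\le2N^2$. By Lemma 1, Assumption 1 holds with $\tilde L=L$ and the stated constants. Assumption 2 holds in case (i) with two units. Moreover $\|u^\star\|_{H^1}\le2\|f\|_{H^{-1}}\le2N/(n\mu)\le1$.

Let $\mathcal R=\mu^2(1+\mu^2-\Delta)^{-1}$, acting on functions of $x_1,\dots,x_n$. It is a contraction on $L^2$. Separation of variables gives
$$u^\star=\frac{N}{n\mu^2}\cos(\mu x_d)\,U_\vartheta,\qquad U_\vartheta=\sum_{l\ge0}\vartheta^l(\mathcal RV)^l\mathcal R1 .$$
The function $F(\vartheta)=\int U_\vartheta\Psi$ is holomorphic in the unit disc, and $|F|\le4$ for $|\vartheta|\le\frac34$.

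Consider the $n$-th Taylor coefficient of $F$, and expand each factor $V$ into its $n$ summands. A term that omits some coordinate is orthogonal to $\Psi$. Each of the $n!$ remaining terms equals $n^{-n}\sum_\omega|\hat\Psi(\omega)|^2m(\omega)$, where $m(\omega)$ is a product of $n+1$ values of the symbol of $\mathcal R$. The frequencies involved have squared length at most $nN^2$, so each value is at least $\frac13$. The coefficient is therefore at least
$$n!\,n^{-n}\,4^{-n}\,3^{-n-1}\ge e^{-Cn}.$$

Let $\eta=\max_{[-1/2,1/2]}|F|$. The two-constants theorem gives $|F|\le4\eta^{c_0}$ on $|\vartheta|\le\frac12$, for an absolute $c_0>0$. By Cauchy's estimate, $e^{-Cn}\le2^{n+2}\eta^{c_0}$. Fix a real $\vartheta$ attaining $\eta$, and let $\Theta=\sin(\mu x_d)\Psi$. Then, for an absolute constant $C_1\ge1$,
$$\Big|\int\partial_du^\star\,\Theta\Big|=\frac{\eta}{4\pi n^2}\ge2e^{-C_1n}.$$

Take $n=\lfloor\log(1/\epsilon)/C_1\rfloor$, and suppose $\|v-u^\star\|_{H^1}\le\epsilon$. Since $\|\Theta\|_{L^2}\le1$,
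$$e^{-C_1n}\le\Big|\int\partial_dv\,\Theta\Big|\le2\pi\|v\|_{\mathcal B}\max_\omega|\hat\Theta(\omega)|=\pi(8N)^{-n/2}\|v\|_{\mathcal B}.$$
For $B$ larger than an absolute constant, this gives $\|v\|_{\mathcal B}\ge N^{n/4}\ge B^{c\log(1/\epsilon)}$. ∎

## D Dirichlet Boundary Conditions

**Lemma 8.** *Let $u\in H_0^1((0,1)^d)$ solve $-\Delta u=1$. If $v$ vanishes on $\partial[0,1]^d$ and $\|v-u\|_{L^2}\le1/(128d^2)$, then $\|v\|_{\mathcal B}\ge2^d/(128d^2)$.*

*Proof.* We may assume $\|v\|_{\mathcal B}<\infty$, so that $v$ is continuous. Every Fourier coefficient of the measure $\nu=(ds-\frac12\delta_0)^{\otimes d}$ has modulus $2^{-d}$. Since $v$ vanishes whenever some $x_i=0$, we have $\int v\,dx=\int v\,d\nu\le2^{-d}\|v\|_{\mathcal B}$.

Let $\varphi=\min\{1,4d\operatorname{dist}(x,\partial[0,1]^d)\}$. Then
$$\tfrac12\le\big(1-\tfrac1{2d}\big)^d\le\int\varphi=\int\nabla u\cdot\nabla\varphi\le4d\,\|\nabla u\|_{L^2}.$$
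Hence $\int u=\|\nabla u\|_{L^2}^2\ge1/(64d^2)$, and so $\int v\ge1/(128d^2)$. ∎
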